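\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem*{quoted}{Almost-periodicity theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}
\title{The Time Required for Inaccurate Addition\\ in General Number Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An adder can be made faster by tolerating errors or by changing the number system. Either method alone adds $n$-bit numbers in about $\log_2\log_2 n$ gate delays without redundancy in the result. This paper proves that combining them saves at most a constant number of delays. The encodings may be arbitrary, provided that each sum has one representation and the output has at most $2^{n^c}$ bits, where $c=1/256$. For large $n$, a circuit of two-input gates read after $\log_2\log_2 n-8$ delays is then correct on at most a fraction $2^{-n^c}$ of the input pairs, although $\log_2\log_2 n+3$ delays suffice for exact addition. Under the same bound on the output length, we obtain lower bounds on the size of the errors and on the redundancy needed for carry-free addition, and we determine up to a constant factor how many input bits an output of a nonredundant modular adder must read, for every error rate up to $1/2$.
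\end{abstract}

\section{Introduction}

A designer who needs a faster adder may decide to accept an occasional wrong sum. Long carry chains are rare~\cite{BGN}, so a binary adder that ignores them is usually right. Kedem and Muntimadugu~\cite{KM} called such inaccurate circuits \emph{pseudo-adders}, and showed for a large class of them how the statistics of the errors follow from the behavior of the carry chains. Their purpose was to let a designer weigh accuracy against resources such as time. We ask how favorable this tradeoff can be for any design.

Carry chains belong to positional notation, and the designer is free to abandon that notation. A residue number system adds $n$-bit numbers exactly in time $\log\log n+O(1)$. (Logarithms are to base 2.) Signed digits give constant time~\cite{Av}, but they are \emph{redundant}: one number has many representations. This complicates even a test for equality, and it is an obstacle in quantum arithmetic~\cite{EKL}. It is therefore natural to look for a nonredundant number system in which most additions, or at least a useful fraction of them, take constant time.

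Two special cases of this question were settled long ago. Winograd~\cite{W65,W67} and Spira~\cite{Sp} allowed arbitrary nonredundant encodings but no errors, and found that the residue system is essentially optimal. Gemmell and Harchol~\cite{GH} allowed an error rate $\epsilon$ but kept the binary encoding, and found the optimal time to be $(1+o(1))\log\log(n/\epsilon)$. Neither argument applies when both freedoms are present. Winograd's uses the fact that the exact periods of an output bit form a subgroup, and errors destroy exact periods. The binary bound uses the known meaning of each bit.

Other related results restrict the form of the encoding or of the circuit. The frequency of carries for arbitrary digit sets is studied in~\cite{Al,DSS}, and the redundancy needed for parallel addition in positional systems in~\cite{FPS}. Sanders~\cite{Sa} bounds the probability that an injection from one group to another respects addition. His results concern circuits that apply a group operation, such as bitwise exclusive-or, to the code words. We know of no earlier lower bound for inaccurate circuits with arbitrary gates and arbitrary encodings.

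We prove such a bound. Let $c=1/256$, let $n$ be sufficiently large, and let the summands be independent and uniform. We assume that the circuit has at most $2^{n^c}$ outputs, as every family of circuits of polynomial size eventually does. Our main result, Theorem~\ref{thm:main}, states that if the gates have two inputs, the outputs are read by time $\log\log n-8$, and each integer has at most $\rho$ output representations, then the true sum $s$ and the computed sum $s'$ satisfy
\[
\Pr\bigl[\,|s-s'|\le e\,\bigr]\le(2e+1)\,\rho\,2^{-n^c}\qquad\text{for every integer }e\ge0 .
\]
For nonredundant systems, the best possible probability of a correct sum thus falls from $1$ to at most $2^{-n^c}$ within eleven gate delays. For exact adders, the inequality says that constant time requires at least $2^{n^c}$ representations of some number.

We also treat nonredundant addition modulo $N$, with $n=\lceil\log N\rceil$ and the same bound on the number of outputs. For error rate $0<\epsilon\le1/2$, the least possible number of input bits per output is $\Theta(\log\min\{q_N,n/\epsilon\})$, where $q_N$ is the largest prime power dividing $N$. By this measure, the better of the two familiar designs, using residues or cutting carry chains, is within a constant factor of optimal. All these results are asymptotic, and we have not optimized the constants.

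The proof uses additive combinatorics. It relies on an almost-periodicity theorem of Schoen and Sisask~\cite{SS}, which builds on~\cite{CS}, and it adapts the sifting and positivity arguments of Kelley and Meka~\cite{KeM} in the form given by Bloom and Sisask~\cite{BS}. Sets of input pairs defined by separate conditions on $a$, $b$, and $a+b$ also underlie the work of Jaber et al.~\cite{JLLOS} on corners.

We begin with the model. Next we show that an output that is rarely wrong is nearly periodic, which settles the special case of very rare errors. We then reduce the general case to this property and derive the bounds on the statistical measures. Two examples at the end show how far the bounds could be strengthened.

\section{A model for pseudo-adders in general number systems}

\begin{definition}
A \emph{pseudo-adder} for $n$-bit numbers consists of
\begin{enumerate}
\item two arbitrary maps encoding $a,b\in\{0,\dots,2^n-1\}$ separately as bit vectors,
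\item a circuit that computes an $m$-bit output word from these vectors, and
\item an assignment of integer \emph{values} to some of the $m$-bit words.
\end{enumerate}
We write $s=a+b$, and $s'$ for the value of the output word. If that word has no value, we set $|s-s'|=\infty$. The \emph{redundancy} $\rho$ is the largest number of words having the same value, and the pseudo-adder is \emph{nonredundant} if $\rho=1$. Its \emph{locality} $k$ is the largest number of input bits on which one output bit depends. Pseudo-adders modulo $N$ are defined in the same way, with summands and values in $\Z_N$.
\end{definition}

Encoding and decoding are free of charge. When we speak of time, each gate has at most two inputs and delay at least $1$. Outputs read at time $T$ then have locality at most $2^T$, whether or not the circuit has settled, so overclocked circuits are included. Our upper bounds on probabilities also hold in the presence of noise or old contents of the wires that are independent of $(a,b)$: fix these, apply the bound, and average.

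\begin{example}\label{ex:rns}
We recall the residue construction~\cite{W65,Sp}. For each prime $q\le2n$ and each residue $z$ modulo $q$, one output tests whether $a\bmod q$ equals $(z-b)\bmod q$. The input encodings supply both numbers in binary. For large $n$ the product of these primes exceeds $2^{n+1}$, so the $O(n^2)$ outputs represent $a+b$ nonredundantly. The time is at most $1+\lceil\log\lceil\log 2n\rceil\rceil\le\log\log n+3$.
\end{example}

We need only one consequence of locality: an output distinguishes at most $K=2^k$ classes of each summand. Write $[K]=\{1,\dots,K\}$.

\begin{definition}
A \emph{$K$-scheme} with $m$ outputs on a finite abelian group $G$ consists of maps $\alpha_j,\beta_j\colon G\to[K]$ and $g_j\colon[K]^2\to\{-1,1\}$ for $j\in[m]$. Its $j$th output on $(a,b)$ is $g_j(\alpha_j(a),\beta_j(b))$. A set $\Gamma\subseteq G\times G$ is \emph{faithful} if two pairs in $\Gamma$ have the same output word exactly when they have the same sum. If $s$ is the sum of a pair in $\Gamma$, then $f_j(s)$ denotes the $j$th output on that pair.
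\end{definition}

For instance, the pairs that a nonredundant pseudo-adder adds correctly form a faithful set. Throughout, we put
\[
M=\operatorname{lcm}(1,2,\dots,4K),\qquad M\cdot S=\{Ms: s\in S\}.
\]
Constants in $O(\cdot)$ are absolute.

Winograd's argument treats the case $\Gamma=G\times G$. There $\alpha_j(a)=\alpha_j(a')$ makes $a-a'$ a period of $f_j$. The periods of $f_j$ thus form a subgroup of index at most $K$, which contains $M\cdot G$. Since the $f_j$ together determine the sum, $M\cdot G=\{0\}$. We will show that $M\cdot G$ is still small when $\Gamma$ contains only a tiny fraction of the pairs.

\section{Reducing from accuracy to periodicity}

\subsection{Periods of a single output}

Fix $g\colon[K]^2\to\{-1,1\}$. Although $M$ is exponential in $K$, the next lemma loses only a factor $O(K)$ in the error rate.

\begin{lemma}\label{lem:line}
Let $\alpha,\beta\colon\Z\to[K]$ and $f\colon\Z\to\{-1,1\}$, and let $J$ be a positive integer. Suppose that $g(\alpha(a),\beta(b))\ne f(a+b)$ for a fraction $e$ of the pairs with $0\le a<4KM$ and $0\le b<J$. Then $f(b+M)\ne f(b)$ for a fraction $O(Ke+K^3M/J)$ of these $b$.
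\end{lemma}

\begin{proof}
At least half of the $a$ have error fraction at most $2e$. Among them choose a set $U$ of at least $2M$ elements on which $\alpha$ is constant. For $a,a'\in U$, we have $f(a+b)=f(a'+b)$ outside a fraction $4e$ of the $b$. Shifting the range of $b$ gives
\begin{equation}\label{eq:shift}
\Pr_b[f(b+z+t)\ne f(b+z)]\le 4e+(|z|+4KM)/J\qquad(t\in U-U,\ z\in\Z).
\end{equation}

We claim that $M$ is a sum of at most $25K$ elements of $U-U$. Let $l=\max U-\min U$, so that $M\le l<4KM$. The image $S$ of $U-U$ in $\Z_l$ is symmetric, contains $0$, and has at least $|U|-1>l/(4K)$ elements. The subgroup it generates has index less than $4K$, and so contains $M\bmod l$. Every element of this subgroup is a sum of at most $12K$ elements of $S$. Otherwise there would be elements needing exactly $0,3,\dots,12K$ summands, and the translates of $S$ by these $4K+1$ elements would be disjoint. Hence $M=t_1+\dots+t_{12K}+il$ with all $t$'s in $U-U$ and $|i|\le12K+1$. Since $\pm l\in U-U$, the claim follows.

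Now apply~\eqref{eq:shift} along the partial sums, which have size $O(K^2M)$.
\end{proof}

Call a nonempty set $S\subseteq G$ \emph{$\eta$-stable under $t$} if $|(S+t)\setminus S|\le\eta|S|$. Equivalently, translation by $t$ moves the uniform distribution on $S$ by at most $\eta$ in total variation. Given a nonempty $A\subseteq G$ and possibly random maps $\alpha,\beta\colon G\to[K]$, define the \emph{average output} at $s$ by
\begin{equation}\label{eq:avg}
\bar g(s)=\E_{\alpha,\beta}\,\E_{a\in A}\;g(\alpha(a),\beta(s-a)).
\end{equation}
The following lemma draws a conclusion about one specified sum from an average over nearby sums. This will allow us to use the same sum for all the outputs.

\begin{lemma}\label{lem:period}
Let $0<\eta\le1$, $J=\lceil4K^3M/\eta\rceil$, $s,h\in G$, and $Q=-Q\subseteq G$. Suppose that
\begin{enumerate}
\item $A$ is $\eta$-stable under $Mh$ and under every element of $Q$,
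\item $Q$ is $\eta$-stable under $ih$ for $0\le i\le J$, and
\item $\E_{t,t'\in Q}\bigl(1-|\bar g(s+t+t')|\bigr)\le\eta$.
\end{enumerate}
Then $|\bar g(s+Mh)-\bar g(s)|=O(K^2\sqrt\eta)$.
\end{lemma}

\begin{proof}
Let $f$ be the sign of $\bar g$, with value $1$ where $\bar g=0$. Choose $u\in A$ and $t,t'\in Q$ independently and uniformly, and put $a=u+t$ and $b=s-u+t'$. Given $t$ and $t'$, the sum $a+b$ is fixed and $a$ is within $\eta$ of uniform on $A$. Hence $g(\alpha(a),\beta(b))\ne f(a+b)$ with probability at most $2\eta$. By the stability of $Q$, the corresponding probability for $(a+ih,b+i'h)$ is at most $4\eta$ whenever $0\le i,i'\le J$.

Apply Lemma~\ref{lem:line} to the maps $i\mapsto\alpha(a+ih)$, $i\mapsto\beta(b+ih)$, and $i\mapsto f(a+b+ih)$. Taking expectations and using stability again gives $\Pr[f(a+b+Mh)\ne f(a+b)]=O(K\eta)$. Therefore
\begin{equation}\label{eq:indep}
\Pr\bigl[g(\alpha(a+Mh),\beta(b))\ne g(\alpha(a),\beta(b))\bigr]=O(K\eta).
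\end{equation}

Condition on $u$, $\alpha$, and $\beta$. The event in~\eqref{eq:indep} is determined by the independent variables $(\alpha(a+Mh),\alpha(a))$ and $\beta(b)$. Its conditional probability is a sum $\sum p_ip'_{i'}$ of at most $K^3$ products of their marginal probabilities. Replace $t'$ by $-t$. The marginals do not change, so the conditional probability is now at most
\[
\sum\min\{p_i,p'_{i'}\}\le\sum\sqrt{p_ip'_{i'}}\le K^{3/2}\Bigl(\sum p_ip'_{i'}\Bigr)^{1/2}.
\]
By concavity, the unconditional probability is $O(K^2\sqrt\eta)$. We now have $b=s-a$, and by the stability of $A$ the two outputs in~\eqref{eq:indep} have expectations $\bar g(s+Mh)+O(\eta)$ and $\bar g(s)+O(\eta)$.
\end{proof}

\subsection{The special case of very rare errors}

\begin{theorem}\label{thm:rare}
There is an absolute $c_0>0$ such that, if a $K$-scheme on $G$ has a faithful set of size at least $(1-c_0K^{-4})|G|^2$, then $M\cdot G=\{0\}$.
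\end{theorem}

\begin{proof}
Let $e(s)$ be the fraction of the pairs with sum $s$ that lie outside $\Gamma$. Define $\bar g_j$ by~\eqref{eq:avg} with $A=G$. If $e(s)<1$, then $f_j(s)\bar g_j(s)\ge1-2e(s)$. Thus Lemma~\ref{lem:period} applies with $Q=G$ and $\eta=2c_0K^{-4}$. For small $c_0$ it gives $|\bar g_j(s+Mh)-\bar g_j(s)|<1$ for all $j,s,h$.

More than half of the $s$ have $e(s)\le1/4$. So for every $h$ there is an $s$ with $e(s)\le1/4$ and $e(s+Mh)\le1/4$. Then $f_j(s)=f_j(s+Mh)$ for all $j$, and faithfulness gives $Mh=0$.
\end{proof}

The length of the summands plays no part in this theorem, and it says nothing when the error rate is constant and $K$ is a large constant.

\section{The case of general pseudo-adders}\label{sec:general}

In this section $L$ is a sufficiently large even integer. We fix a $K$-scheme on $G$ and a faithful set $\Gamma$ such that
\begin{equation}\label{eq:hyp}
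K\le L,\qquad m\le2^L,\qquad|\Gamma|\ge2^{-L}|G|^2 .
\end{equation}
We first restrict $a$, $b$, and $a+b$ so that each individual output is rarely wrong. The summands that survive may be far too sparse for Lemma~\ref{lem:period}. We therefore replace $\alpha_j$ and $\beta_j$ by random maps that reproduce the same averages on a set with no missing summands. Finally, we find two sums to which Lemma~\ref{lem:period} applies for all $j$ at once.

The parameters are
\[
\eta=L^{-5},\quad\varepsilon=L^{-6},\quad r=L^7,\quad\sigma=4^{-L^8},\quad p=L^9,\quad q=p/\varepsilon=L^{15},\quad\tau=\exp(-p).
\]
Note that $m\tau/\sigma$ is smaller than any fixed negative power of $L$.

\subsection{Bohr sets}

Convolutions and norms use counting measure unless another measure is displayed. We write $\mu_S$ for the uniform distribution on $S$, and $\kappa_S=\mu_S*\mu_S$. A function is \emph{positive definite} if its Fourier transform is nonnegative. Such functions are closed under products and convolutions, have nonnegative sums, and attain their largest absolute value at $0$. If $S=-S$, then $0\le\widehat{\kappa_S}\le1$.

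We use the following facts from~\cite[Section 4]{SS}. The \emph{Bohr set} with a set $\Theta$ of $d$ characters and radius $\varrho$ is
\[
B=\{t\in G:|\chi(t)-1|\le\varrho\text{ for all }\chi\in\Theta\}.
\]
Its \emph{rank} is $d$, it is symmetric, and $|B|\ge(\varrho/2\pi)^d|G|$. The characters and the radius are regarded as part of $B$. We write $P\le B$ if the characters of $P$ include those of $B$ and its radius is no larger. Multiplying the radius by $\theta$ gives $B_\theta$, and $B_\theta+B_{\theta'}\subseteq B_{\theta+\theta'}$. The set $B$ is \emph{regular} if $\bigl||B_{1+\theta}|/|B|-1\bigr|\le12d|\theta|$ whenever $|\theta|\le1/(12d)$. For every $B$, some $B_\theta$ with $1/2\le\theta\le1$ is regular.

\begin{quoted}[{\cite[Theorem 5.4]{SS}}]
Let $0<\varepsilon<1$, and let $B$ be regular of rank $d$ and radius $\varrho$. Let $S_0,S_1,S_2\subseteq G$ be nonempty, with $|S_0+B|\le C|S_0|$ and $\theta=|S_1|/|S_2|\le1$. There is a regular $B^*\le B$ of rank at most $d+d'$ and radius at least $\varrho\varepsilon\theta^{1/2}/(d^2d')$, where
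\[
d'=O\bigl(\varepsilon^{-2}\log^2(2/(\varepsilon\theta))\log(2/\theta)\log(2C)\bigr),
\]
such that translating $1_{S_0}*1_{S_1}*1_{S_2}$ by any element of $B^*$ changes each value by at most $\varepsilon|S_0||S_1|$.
\end{quoted}

All our Bohr sets include the trivial character and have radius in $(0,1]$. For each regular $B$, fix a regular $B'=B_\theta$ with $\tau/(24d)\le\theta\le\tau/(12d)$. Then
\[
|B+B'|\le(1+\tau)|B|,
\]
so $B$ is $\tau$-stable under every element of $B'$. We write $B''=(B')'$, and so on.

The \emph{level} $\ell(B)$ is the least integer $\ell\ge0$ such that $B$ has rank at most $1+\ell L^{105}$ and radius at least $\exp(-\ell L^{24})$. If $P\le B$, then $\ell(P)\ge\ell(B)$. The sets we select will have level at most $L^{41}$, and in this range $\ell(B')\le\ell(B)+1$.

\subsection{Selecting inputs on which every output is reliable}

For $\Pi\subseteq G\times G$ put
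\[
H(\Pi)=|\Pi|\left(\frac{|\Pi\cap\Gamma|}{|\Pi|}\right)^{r},\qquad H(\emptyset)=0.
\]
If each element of $\Pi$ lies in exactly $t$ of the subsets $\Pi_i\subseteq\Pi$, then convexity of the $r$th power gives
\begin{equation}\label{eq:sub}
tH(\Pi)\le\sum_iH(\Pi_i).
\end{equation}

\begin{definition}
A \emph{region} consists of a regular Bohr set $B$ and nonempty sets $X,Y,Z\subseteq G$ such that $X$ or $Y$ lies in a translate of $B$, and $Z$ lies in a translate of $B'$. Its pairs and its densities are
\[
\Pi=\{(a,b)\in X\times Y:a+b\in Z\},\qquad\xi=|X|/|B|,\qquad\upsilon=|Y|/|B|,
\]
and its \emph{score} is
\[
\exp\bigl(-\ell(B)/L^{32}\bigr)\,\frac{H(\Pi)}{|B||B'|(\xi\upsilon)^{1/4}}.
\]
\end{definition}

Put $\theta=|\Pi|/(|B||B'|)$. Then $\theta\le\min\{1,\xi,\upsilon\}$, so the score is at most $\exp(-\ell(B)/L^{32})\,\theta^{1/2}$. The region $B=X=Y=Z=G$ of level $0$ has score at least $2^{-rL}=\sigma^{1/2}$. Only finitely many scores occur at each level. Hence there is a region of maximum score, and it satisfies
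\begin{equation}\label{eq:size}
\ell(B)\le L^{40},\qquad|\Pi|\ge\sigma|B||B'|,\qquad\xi,\upsilon\ge\sigma .
\end{equation}

We fix such a region. After interchanging the two summands if necessary, $X$ lies in a translate $A$ of $B$. Let $W$ be a translate of $B'$ containing $Z$. We may assume that every $s\in Z$ is the sum of a pair in $\Pi\cap\Gamma$, since deleting the other elements cannot lower the score. In particular, every $f_j$ is defined on $Z$.

\begin{lemma}\label{lem:reliable}
There is a set $Z_0\subseteq Z$ with $|Z_0|\ge\sigma|B'|/2$ such that, for every $s\in Z_0$ and every $j$, output $j$ differs from $f_j(s)$ on at most a fraction $\eta$ of the pairs in $\Pi$ with sum $s$.
\end{lemma}

\begin{proof}
Shrinking $X$, $Y$, and $Z$ cannot increase $\xi\upsilon$. By maximality, the resulting set of pairs $\Pi^*$ has $H(\Pi^*)\le H(\Pi)$, that is,
\begin{equation}\label{eq:part}
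\frac{|\Pi^*\cap\Gamma|}{|\Pi\cap\Gamma|}\le\left(\frac{|\Pi^*|}{|\Pi|}\right)^{1-1/r}.
\end{equation}
Let $Z_j$ be the set of sums in $Z$ that fail the required condition for output $j$. Suppose that they account for a fraction $\theta>0$ of $\Pi$. Cover $\Pi\cap\Gamma$ by the set of pairs in $\Pi$ with sum outside $Z_j$, together with the $K^2$ sets
\[
\{(a,b)\in\Pi:\ \alpha_j(a)=i,\ \beta_j(b)=i',\ a+b\in Z_j,\ f_j(a+b)=g_j(i,i')\}.
\]
These $K^2$ sets are disjoint and have total size at most $(1-\eta)\theta|\Pi|$. Inequality~\eqref{eq:part} applies to every set in the cover, so by concavity
\[
1\le(1-\theta)^{1-1/r}+K^{2/r}\bigl((1-\eta)\theta\bigr)^{1-1/r}.
\]
Since $(1-\theta)^{1-1/r}\le1-(1-1/r)\theta$ and $(1-1/r)^r\ge1/4$, we obtain
\[
\theta\le4K^2(1-\eta)^{r-1}\le4L^2\exp(1-L^2)\le1/(2m).
\]
Thus $Z_0=Z\setminus\bigcup_{j=1}^mZ_j$ accounts for at least half of $\Pi$. Each sum belongs to at most $|B|$ pairs of $\Pi$, and~\eqref{eq:size} completes the proof.
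\end{proof}

Maximality also forces $X$ and $Y$ to be evenly spread. Call a regular $P\le B''$ \emph{admissible} if $\ell(P)\le\ell(B)+L^{22}$.

\begin{lemma}\label{lem:flat}
Let $P$ be admissible, and put $x=1_X*\mu_P/\xi$ and $y=1_Y*\mu_P/\upsilon$. Then $\|x\|_\infty,\|y\|_\infty\le20$, and
\[
\sum_{a\in G}|x(a)y(s-a)-1_A(a)|=O(\eta)|B|\qquad\text{for all }s\in W+B'.
\]
\end{lemma}

\begin{proof}
Note that $\|x\|_1=\|y\|_1=|B|$. For $u,w\in G$ let
\[
\Pi_u=\{(a,b)\in\Pi:a\in u+P\},\qquad\Pi_{uw}=\{(a,b)\in\Pi_u:a+b\in w+P'\}.
\]
If $\Pi_{uw}$ is nonempty, then $u\in A+P$ and $w\in W+P'$, and $\Pi_{uw}$ is the set of pairs of the region
\[
\bigl(P,\ X\cap(u+P),\ Y\cap(w-u+P+P'),\ Z\cap(w+P')\bigr).
\]
Its first density is $\xi x(u)$, and its second is at most $\upsilon y(w-u)+\tau\le\upsilon(y(w-u)+\eta^2)$. Since $L^{22}/L^{32}=\eta^2$, comparing scores gives
\begin{equation}\label{eq:cell}
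\frac{H(\Pi_{uw})}{|P||P'|}\le(1+2\eta^2)\bigl(x(u)(y(w-u)+\eta^2)\bigr)^{1/4}\frac{H(\Pi)}{|B||B'|}.
\end{equation}

The set $u+P$ contains a fraction $\theta=x(u)|P|/|B|$ of $X$. Deleting this part of $X$ and comparing scores gives $H(\Pi\setminus\Pi_u)\le(1-\theta)^{1/4}H(\Pi)$. Two applications of~\eqref{eq:sub} then give
\[
\frac\theta4H(\Pi)\le H(\Pi_u)\le\frac1{|P'|}\sum_{w\in W+P'}H(\Pi_{uw}).
\]
Using~\eqref{eq:cell} and $|W+P'|\le(1+\tau)|B'|$, we get $\|x\|_\infty^3\le(4.1)^4(\|y\|_\infty+1)$. This estimate does not use $X\subseteq A$, so it also holds with $x$ and $y$ interchanged. The larger of the two norms is therefore at most $20$.

Now choose $u\in A+P$ and $w\in W+P'$ independently and uniformly. Put $x_*=x(u)$ and $y_*=y(w-u)+\eta^2$, so that $\E x_*\le1$ and $\E y_*\le1+\eta^2$. Each pair of $\Pi$ lies in exactly $|P||P'|$ of the sets $\Pi_{uw}$. Hence~\eqref{eq:sub} and~\eqref{eq:cell} give
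\[
1-O(\eta^2)\le\E(x_*y_*)^{1/4}\le\tfrac12\E\bigl(\sqrt{x_*}+\sqrt{y_*}\bigr).
\]
It follows that $\E(\sqrt{x_*}-1)^2+\E(\sqrt{y_*}-1)^2=O(\eta^2)$. By the Cauchy--Schwarz inequality, $\E|x_*-1|+\E|y_*-1|=O(\eta)$. Thus $\|x-1_A\|_1=O(\eta)|B|$, and for some $w\in W+P'$,
\[
\sum_{a\in A}|y(w-a)-1|=O(\eta)|B|.
\]
The last bound persists when $w$ is replaced by any $s\in W+B'$, because $y\le20$ and $A$ is $4\tau$-stable under $w-s$. The sum in the lemma is at most $20\|x-1_A\|_1+\sum_{a\in A}|y(s-a)-1|$.
\end{proof}

\subsection{Filling in the missing summands}

For regular $P$ put $\nu_P=\kappa_{P'}*\kappa_{P''}$. This is a positive definite probability measure. The next lemma is a weighted form of the sifting step of~\cite{KeM,BS}, and we give the proof in the form we need.

\begin{lemma}\label{lem:sift}
Let $R(t)=\sum_iw_i|U_i\cap(U_i+t)|$ for finitely many sets $U_i\subseteq G$ and weights $w_i>0$, and suppose that $R(0)\le2/\sigma$. Let $P$ be admissible, and suppose that $\Lambda=\|R\|_{L^q(\nu_P)}\ge\varepsilon$. Then there is a regular $P_+\le P$ with $\ell(P_+)\le\ell(P)+5$ and $R*\kappa_{P_+}(0)\ge(1-3\varepsilon)\Lambda$.
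\end{lemma}

\begin{proof}
The measure $\nu_P$ is an average of translates of $\mu_{P'}*\mu_{P''}$. So for some $z$ we have $\E R(t_1-t_2)^q\ge\Lambda^q$, where $t_1\in z+P'$ and $t_2\in P''$ are independent and uniform. Let
\[
S=\{t\in z+P'+P'':R(t)\ge(1-\varepsilon)\Lambda\}.
\]
For each $i$ and each $u\in G$, give the translate $U_i+u$ weight $w_i$. The translates containing both $t_1$ and $t_2$ have total weight $R(t_1-t_2)$. For a $q$-tuple of translates, let $A_1$ and $A_2$ be the parts of $z+P'$ and $P''$ that lie in all $q$ of them. Let $\theta_1,\theta_2$ be the relative densities of these parts, and let $e$ be the fraction of $(t_1,t_2)\in A_1\times A_2$ with $t_1-t_2\notin S$, or $0$ if there are no pairs. Summing over the tuples with the product weights gives
\[
\sum\theta_1\theta_2\ge\Lambda^q,\qquad\sum\theta_1=\sum\theta_2=R(0)^q,\qquad\sum e\,\theta_1\theta_2\le(1-\varepsilon)^q\Lambda^q\le\frac\varepsilon2\Lambda^q.
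\]
Put $\gamma=(\Lambda/R(0))^q/8$, so that $\log(1/\gamma)=O(L^{23})$. The weighted sum of $(1-e/\varepsilon)\theta_1\theta_2-\gamma(\theta_1+\theta_2)$ is positive. Hence some tuple has $e<\varepsilon$ and $\theta_1,\theta_2>\gamma$.

For this tuple, $|A_2+P'''|\le2|A_2|/\gamma$ and $|A_1|/2\le|S|\le2|A_1|/\gamma$. Apply the almost-periodicity theorem to the Bohr set $P'''$, with $S_0=A_2$ and with $S_1,S_2$ equal to $-A_1$ and $S$ in order of size. The rank grows by $O(L^{104})$, and the radius shrinks by a factor $\exp(O(L^{23}))$. We obtain a regular $B^*\le P'''$ of level at most $\ell(P)+4$ such that
\[
\Pr_{t_1\in A_1,\,t_2\in A_2}[t+t_1-t_2\in S]\ge1-2\varepsilon\qquad(t\in B^*).
\]
Let $P_+=(B^*)'$. The measure $\kappa_{P_+}$ is supported in $B^*$ and $R\ge0$, so the average of $R*\kappa_{P_+}(t_1-t_2)$ over $A_1\times A_2$ is at least $(1-3\varepsilon)\Lambda$. Since $R*\kappa_{P_+}$ is positive definite, its value at $0$ is at least as large.
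\end{proof}

\begin{lemma}\label{lem:fill}
Fix $j$ and a regular $Q\le B''$ with $\ell(Q)\le\ell(B)+3L^{21}$. There are a regular $P\le Q$ with $\ell(P)\le\ell(Q)+L^7$, a set $V\subseteq G$, and random maps $\tilde\alpha,\tilde\beta\colon G\to[K]$ with the following properties.
\begin{enumerate}
\item The average output $\bar g_j$, defined by~\eqref{eq:avg} from $A,g_j,\tilde\alpha,\tilde\beta$, satisfies
\[
\bar g_j(s+t)=f_j(s)+O(\eta)\qquad(s\in Z_0\setminus V,\ t\in P').
\]
\item If a set $S$ is $\tau$-stable under every element of $P$, then every translate of $S$ has at most $6\tau|S|$ elements in $V$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $X_i=X\cap\alpha_j^{-1}(i)$ and $Y_i=Y\cap\beta_j^{-1}(i)$, and define
\[
R(t)=\sum_{i=1}^K\left(\frac{|X_i\cap(X_i+t)|}{\xi^2|B|}+\frac{|Y_i\cap(Y_i+t)|}{\upsilon^2|B|}\right).
\]
Then $0\le R\le R(0)=1/\xi+1/\upsilon\le2/\sigma$. For admissible $P$, put $x_i=1_{X_i}*\mu_P/\xi$ and $y_i=1_{Y_i}*\mu_P/\upsilon$. These are nonnegative and sum to the functions $x$ and $y$ of Lemma~\ref{lem:flat}. Therefore
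\[
I(P):=R*\kappa_P(0)=\frac1{|B|}\sum_i\bigl(\|x_i\|_2^2+\|y_i\|_2^2\bigr)\le40 .
\]

\emph{Choice of $P$.} Start with $P=Q$. While $\|R\|_{L^q(\nu_P)}\ge I(P)+200\varepsilon$, replace $P$ by the set $P_+$ of Lemma~\ref{lem:sift}. Each replacement raises $I(P)$ by at least $\varepsilon$ and the level by at most $5$. The sets remain admissible for more than $40L^6$ replacements, so the process stops within $40L^6$ of them, with $\ell(P)\le\ell(Q)+L^7$.

Put $\Delta=R-R*\kappa_P$, which is positive definite. The set $P$ is $4\tau$-stable under each point of the support of $\nu_P$, so on that support $|R*\kappa_P-I(P)|\le8\tau/\sigma\le\varepsilon$. The triangle inequality now gives $\|40+\Delta\|_{L^q(\nu_P)}\le40+201\varepsilon$. All moments of $\Delta$ under $\nu_P$ are nonnegative, and $p$ and $q$ are even. Keeping one term of the binomial expansion, we get
\[
\binom qp40^{-p}\|\Delta\|_{L^p(\nu_P)}^p\le(1+6\varepsilon)^q\le\exp(6p).
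\]
Since $\binom qp\ge\varepsilon^{-p}$, this shows that $\|\Delta\|_{L^p(\nu_P)}=O(\varepsilon)$.

\emph{Choice of $V$.} For $g=g_j$ and for the constant function $g=1$, define
\[
F_g(s)=\frac1{\xi\upsilon|B|}\sum_{a\in X\cap(s-Y)}g(\alpha_j(a),\beta_j(s-a)),\qquad D_g=F_g-F_g*\kappa_P .
\]
By the Cauchy--Schwarz inequality,
\[
|\widehat{D_g}|\le\frac{1-\widehat{\kappa_P}}{\xi\upsilon|B|}\Bigl(\sum_i|\widehat{1_{X_i}}|\Bigr)\Bigl(\sum_i|\widehat{1_{Y_i}}|\Bigr)\le K(1-\widehat{\kappa_P})\widehat R=K\widehat\Delta .
\]
Expand the $p$th power by Fourier inversion and use $\widehat{\nu_P}\ge0$. For every $z\in G$ this gives
\[
\|D_g(z+\cdot)\|_{L^p(\nu_P)}\le K\|\Delta\|_{L^p(\nu_P)}\le C\eta
\]
with an absolute constant $C$. Let $V$ be the set on which $|D_{g_j}|$ or $|D_1|$ exceeds $3C\eta$. By Markov's inequality, every translate of $\nu_P$ gives $V$ mass at most $2\tau$. For $S$ as in property~2, $\mu_S$ is within $4\tau$ of $\mu_S*\nu_P$ in total variation. This proves property~2.

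\emph{Choice of the maps.} Independently for all $a,b\in G$, let $\tilde\alpha(a)=i$ with probability $x_i(a)/x(a)$ and $\tilde\beta(b)=i$ with probability $y_i(b)/y(b)$. Choose the value arbitrarily where the denominator is $0$. Then
\[
F_g*\kappa_P(s)=\frac1{|B|}\sum_{a\in G}x(a)y(s-a)\,\E\,g(\tilde\alpha(a),\tilde\beta(s-a)).
\]
By Lemma~\ref{lem:flat}, on $W+B'$ we have $F_1*\kappa_P=1+O(\eta)$ and $F_{g_j}*\kappa_P=\bar g_j+O(\eta)$.

Let $s\in Z_0\setminus V$. Then $F_1(s)=1+O(\eta)$, while Lemma~\ref{lem:reliable} gives $|F_{g_j}(s)-f_j(s)F_1(s)|\le2\eta F_1(s)$. Hence $F_{g_j}*\kappa_P(s)=f_j(s)+O(\eta)$. Since $|F_{g_j}|\le1/\sigma$, replacing $s$ by $s+t$ with $t\in P'$ changes the left side by at most $2\tau/\sigma\le\eta$. As $s+t\in W+B'$, property~1 follows.
\end{proof}

\subsection{Finding two sums with the same output word}

\begin{theorem}\label{thm:group}
Let $L$ be a sufficiently large even integer. If a $K$-scheme with $m$ outputs on a finite abelian group $G$ has a faithful set $\Gamma$ satisfying~\eqref{eq:hyp}, then
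\[
\log|M\cdot G|\le L^{220}.
\]
\end{theorem}

\begin{proof}
We first locate a part of $Z_0$ that is evenly spread. Among regular $Q\le B''$ and $z\in G$, maximize
\[
\exp\bigl(-\ell(Q)/L^{13}\bigr)\,\zeta,\qquad\text{where }\zeta=1_{Z_0}*\mu_Q(z).
\]
Some translate of $B''$ has $Z_0$-density at least $|Z_0|/|W+B''|\ge\sigma/4$. So the maximum is attained, with $\zeta\ge\sigma/4$ and $\ell(Q)\le\ell(B)+2L^{21}$. By maximality,
\begin{equation}\label{eq:spread}
\|1_{Z_0}*\mu_P\|_\infty\le(1+2\eta)\zeta\qquad\text{for regular }P\le Q\text{ with }\ell(P)\le\ell(Q)+L^8 .
\end{equation}
In particular, $1_{Z_0}*\kappa_{Q'}$ and $1_{Z_0}*\mu_{Q''}$ are both at most $(1+2\eta)\zeta$. Their sum has average at least $2\zeta-3\tau$ on $z+Q$. Thus there is a point $s_1$ at which both are at least $(1-3\eta)\zeta$. Let $\omega$ be the translate of $\kappa_{Q'}$ by $s_1$.

For each $j$, apply Lemma~\ref{lem:fill} to $Q'''$, obtaining $P_j$, $V_j$, and $\bar g_j$. Both $Q'$ and $Q''$ are $\tau$-stable under every element of $P_j$, so $\omega(V_j)\le6\tau$. Consider the function $1_{Z_0\setminus V_j}*\mu_{P_j'}$. Its mean under $\omega$ is at least $(1-3\eta)\zeta-7\tau$, and by~\eqref{eq:spread} it is at most $(1+2\eta)\zeta$. It is therefore positive with $\omega$-probability $1-O(\eta)$. Wherever it is positive, Lemma~\ref{lem:fill} gives $|\bar g_j|=1-O(\eta)$. Translation by an element of $Q''$ moves $\omega$ by at most $\tau$, so
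\begin{equation}\label{eq:decided}
\E_{t,t'\in Q'}\bigl(1-|\bar g_j(s+t+t')|\bigr)=O(\eta)\qquad\text{for all }j\text{ and all }s\in s_1+Q''.
\end{equation}

Now let
\[
Z_*=\bigl(Z_0\cap(s_1+Q'')\bigr)\setminus\bigcup_jV_j .
\]
Its size is at least $((1-3\eta)\zeta-6m\tau)|Q''|\ge\sigma|Q''|/8$. Put $J=\lceil4K^3M/\eta\rceil$ and $Q_*=(Q''')_{1/(2J)}$. For $h\in Q_*-Q_*$ and $0\le i\le J$, we have $ih\in Q'''$.

Suppose that $|M\cdot Q_*|>16/\sigma$. The translates of $Z_*$ by the elements of $M\cdot Q_*$ all lie in $s_1+Q''+Q'''$, which has at most $2|Q''|$ elements. Two of them must intersect. Hence there are $s\in Z_*$ and $h\in Q_*-Q_*$ with $Mh\ne0$ and $s+Mh\in Z_*$.

The set $A$ is $\tau$-stable under $Mh$ and under every element of $Q'$, and $Q'$ is $\tau$-stable under $ih$ for $0\le i\le J$. Together with~\eqref{eq:decided}, this allows us to apply Lemma~\ref{lem:period} to $A$ and $Q'$, with a constant multiple of $\eta$ in place of $\eta$. For every $j$ we obtain
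\[
|f_j(s+Mh)-f_j(s)|\le|\bar g_j(s+Mh)-\bar g_j(s)|+O(\eta)=O(K^2\sqrt\eta)=O(L^{-1/2}).
\]
So two different sums have the same output word, contrary to faithfulness.

We conclude that $|M\cdot Q_*|\le16/\sigma$. Every nonempty fiber of $h\mapsto Mh$ has size $|G|/|M\cdot G|$, and therefore
\[
|M\cdot G|\le\frac{16}\sigma\cdot\frac{|G|}{|Q_*|}.
\]
Finally, $\ell(Q''')\le L^{41}$ and $\log J=O(L^2)$. Thus $Q_*$ has rank $O(L^{146})$ and radius at least $\exp(-O(L^{65}))$. The size bound for Bohr sets gives $\log|M\cdot G|=O(L^{211})$.
\end{proof}

\section{Consequences for the statistical measures}

The parameters of Section~\ref{sec:general} are no longer in force. Recall that $c=1/256$ and that the summands are independent and uniform.

\subsection{Error rate, size of the error, and redundancy}

\begin{theorem}\label{thm:main}
Let $n$ be sufficiently large. Consider a pseudo-adder for $n$-bit numbers with redundancy $\rho$, at most $2^{n^c}$ outputs, and locality at most $c\log n$. Then
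\[
\Pr\bigl[\,|s-s'|\le e\,\bigr]\le(2e+1)\,\rho\,2^{-n^c}\qquad\text{for every integer }e\ge0 .
\]
The condition on locality holds whenever the outputs are read at a time $T\le\log\log n-8$.
\end{theorem}

\begin{proof}
Number the words of each value by distinct indices from $[\rho]$. Classify the pairs with $|s-s'|\le e$ by the error $s-s'$ and by the index of the output word. There are at most $(2e+1)\rho$ classes. Within a class the sum determines the word and the word determines the sum.

Regard the summands as elements of $G=\Z_{2^{n+1}}$, in which distinct sums remain distinct. The circuit defines a $K$-scheme with $K\le n^c$, once the maps $\alpha_j,\beta_j$ are extended arbitrarily to $G$, and each class is faithful. Suppose that a class has probability greater than $2^{-n^c}$. Then~\eqref{eq:hyp} holds for an even $L$ between $n^c+2$ and $n^c+4$. The largest power of $2$ dividing $M$ is at most $4K$, so Theorem~\ref{thm:group} gives
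\[
n+1-\log(4K)\le(n^c+4)^{220}.
\]
This is false for large $n$. The last assertion follows from $k\le2^T$.
\end{proof}

In particular, we can bound the three measures of error computed in~\cite{KM}.

\begin{corollary}\label{cor}
Under the assumptions of Theorem~\ref{thm:main}, the following hold.
\begin{enumerate}
\item If $\rho=1$, the sum is correct with probability at most $2^{-n^c}$.
\item If the sum is always correct, then $\rho\ge2^{n^c}$.
\item If $\rho\le2^{n^c/2}$, then the expected absolute error, the square root of the mean squared error, and the maximum absolute error are all at least $2^{n^c/3}$.
\end{enumerate}
\end{corollary}

\begin{proof}
For the first two statements take $e=0$. For the third take $e=\lceil2\cdot2^{n^c/3}\rceil$. Then $|s-s'|>e$ with probability at least $1/2$. This bounds the expected absolute error, and the other two measures are at least as large.
\end{proof}

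\subsection{The optimal tradeoff for modular addition}

\begin{theorem}\label{thm:mod}
Let $N$ be sufficiently large, let $n=\lceil\log N\rceil$, and let $q_N$ be the largest prime power dividing $N$. Let $0<\epsilon\le1/2$. Among nonredundant pseudo-adders modulo $N$ with at most $2^{n^c}$ outputs and error probability at most $\epsilon$, the least locality is
\[
\Theta\bigl(\log\min\{q_N,\ n/\epsilon\}\bigr),
\]
with absolute implied constants. In particular, each of them needs time at least $\log\log\min\{q_N,n/\epsilon\}-O(1)$.
\end{theorem}

\begin{proof}
For the lower bound, let $K=2^k$ and $G=\Z_N$. The correctly added pairs form a faithful set of density at least $1/2$, and $\log|M\cdot G|\ge\log N-4K\log(4K)$. As in the preceding proof, Theorem~\ref{thm:group} forces $k>c\log n$. If $q_N\le4K$, then also $k\ge\log q_N-2$, and so $k=\Omega(\log q_N)$. Otherwise $q_N$ does not divide $M$, so $M\cdot G\ne\{0\}$, and Theorem~\ref{thm:rare} gives $\epsilon>c_0K^{-4}$. Together with $k>c\log n$, this gives $k=\Omega(\log(n/\epsilon))$.

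The upper bounds use standard designs with $O(n)$ outputs. Writing in binary the residues modulo the prime power factors of $N$ gives an exact adder of locality $2\lceil\log q_N\rceil$.

For the other design, supply $a$, $b$, and $b^*=b+2^n-N$ in binary. If $a+b^*$ has a carry into position $n$, the required result consists of its low $n$ bits. Otherwise it consists of the low $n$ bits of $a+b$. Compute every carry of both additions from the preceding $w=\lceil\log(4n/\epsilon)\rceil$ positions only, so that the locality is $O(w)$. A carry can be wrong only if a chain propagates through all $w$ positions. Given $b$, this prescribes $w$ bits of $a$, and so has probability at most $2^{n-w}/N\le2^{1-w}$. The error probability is at most $2n\cdot2^{1-w}\le\epsilon$.
\end{proof}

For $N=2^n$ the second design simply cuts the long carry chains, and it is conservative in the sense of~\cite{KM}. Within the class covered by the theorem, no change of number system reduces its locality by more than a constant factor.

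\section{Examples: Pseudo-adders below the time bound}

The first example shows that the bounds of Corollary~\ref{cor} have the right form, apart from the value of $c$.

\begin{example}
Let $t=\lceil n^{1/4096}\rceil$, and split each summand into $w=\lceil n/t\rceil$ blocks of $t$ bits. Add corresponding blocks as in Example~\ref{ex:rns}, and let the output represent the list of block sums. For large $n$ the time is at most $\log\log t+3\le\log\log n-8$.

A list is determined by the total it represents and by the carries between the blocks. We thus have an exact adder with $\rho\le2^w$. If we assign values only to lists whose entries are all below $2^t$, we get a nonredundant pseudo-adder that is correct with probability at least $2^{-w}$. Alternatively, round the summands down to multiples of $2^w$, and give the lists with total $z$ distinct values in $\{z,\dots,z+2^w-1\}$. This pseudo-adder is nonredundant and has maximum absolute error below $2^{w+1}$. Hence $n^c$ cannot be replaced by $n^{1-o(1)}$ in any of the three conclusions.
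\end{example}

The second example explains the connection with additive combinatorics.

\begin{example}
A set $\Gamma\subseteq\{0,\dots,2^n-1\}^2$ is \emph{corner-free} if it contains no three points $(a,b)$, $(a+d,b)$, $(a,b+d)$ with $d\ne0$. Given such a set, use one output for each possible sum $z$. It is the conjunction of the bit ``$(a,z-a)\in\Gamma$'', supplied by the encoding of $a$, and the bit ``$(z-b,b)\in\Gamma$'', supplied by the encoding of $b$. For $(a,b)\in\Gamma$, taking $d=z-a-b$ shows that this output is $1$ exactly when $z=a+b$.

We obtain a nonredundant pseudo-adder that is correct on $\Gamma$ after a single gate delay. Behrend's construction~\cite{Be} gives corner-free sets of density $2^{-O(\sqrt n)}$. This circuit has $2^{n+1}-1$ outputs, so Theorem~\ref{thm:main} does not apply to it. A version of that theorem with no bound on the number of outputs would imply that corner-free sets have density $2^{-n^{\Omega(1)}}$, which is the theorem of Jaber et al.~\cite{JLLOS}.
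\end{example}

\section{Conclusions}

For nonredundant number systems with output words of at most $2^{n^c}$ bits, adding a fraction greater than $2^{-n^c}$ of the input pairs correctly takes as long as adding all of them, up to a constant number of gate delays. Any faster design with words of this length must accept large redundancy or large errors. We do not know whether the bound on the word length can be removed. It also remains open whether exact addition in constant time, with words of $O(n)$ bits, requires $2^{\Omega(n)}$ representations of some number.

\end{document}
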